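# Deterministic Strategyproof Participatory Budgeting With Unequal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knapsack voting is strategyproof when projects are divisible or all cost the same. Goyal, Sarmasarkar, and Goel extended this to 1-laminar funding constraints and asked for strategyproof mechanisms that need no such assumption on costs. We give deterministic ones for indivisible projects with additive overlap utilities.

Let $n$ be the number of voters, $H_n$ the harmonic number, and $\kappa$ the ratio of the largest cost to the smallest. Under a single budget, a one-line rule is exactly strategyproof, and its approximation guarantee for social welfare tends to $(1+\ln\kappa)H_n$ as projects become small relative to the budget. This is asymptotically optimal, including the leading constant, among strategyproof rules that use only vote counts. Under 1-laminar constraints we obtain the ratio $O(\log n\cdot\log 2\kappa)$. For this, each project must cost at most an inverse polylogarithmic fraction of every cap that applies to it, and the minimum constraints must be satisfiable with a constant fraction of every cap left over.

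Some assumption on project size is necessary. With unrestricted approval ballots and room for exactly $k$ projects, every deterministic strategyproof mechanism loses a factor $\Omega(n^{1/(k+1)})$, even on instances whose costs are arbitrarily close to equal. This bound is tight for every fixed $k$.

## 1 Introduction

In participatory budgeting (PB), residents decide by vote which public projects receive money from a common budget. An organizer would like to promise them that naming the projects they want is their best strategy. Goel et al. [7] showed that Knapsack voting keeps this promise when a voter's utility is the money spent on the projects she approves. Their rule funds projects in decreasing order of votes. Goyal, Sarmasarkar, and Goel [8] showed that the promise survives a hierarchy of minimum and maximum funding constraints.

Both results require that projects be divisible or have equal costs. A small difference in costs is enough to break them.

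**Example 1.** The budget is 21. A park costs 11, a library costs 10, and a playground costs 10. One voter wants the park and the library. Including her ballot, the three projects have 30, 31, and 50 votes, and ties favour the park.

The playground and the library are funded, so her utility is 10. If she leaves the library off her ballot, the park replaces it and her utility is 11.

Indivisible projects with different costs are what separate PB from committee elections. The concluding section of [8] asks for strategyproof mechanisms without the assumption on costs, and without its restriction on project interactions. It also stresses determinism, since a lottery is hard to verify. We address the question about costs, using deterministic mechanisms only.

The immediate workarounds lose a great deal of welfare. A serial dictatorship can lose a factor $n-1$. Holding a separate election for each cost value, with a fixed share of the budget, can lose a factor equal to the number of distinct costs.

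### 1.1 Overview of the Proposed Mechanism

The manipulation in Example 1 works because a vote for a cheap project pushes out an expensive one. We prevent this by considering projects in decreasing order of *cost*. Votes decide only whether a project clears a threshold, and the threshold rises as projects are funded. For a single budget $B$, the rule is as follows.

> Scan the projects from the most expensive to the cheapest. If $t-1$ projects have been funded so far, fund a project with cost $c$ and $x$ votes if and only if
> $$t\cdot c\;\le\;\frac{B}{1+\ln\kappa}\cdot\frac{H_x}{H_n}.$$

Here $H_x=1+\frac12+\dots+\frac1x$ and $H_0=0$. An extra vote for a project can displace at most one other project, and that project is no more expensive. Under funding constraints, a sequence of greedy selections in a matroid takes the place of the counter $t$.

### 1.2 Our Results

We first prove that a family of such mechanisms is strategyproof for arbitrary costs (Theorem 1). We then bound their welfare (§4).

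- Under a single budget, the rule above has approximation ratio at most $(1+o(1))(1+\ln\kappa)H_n$ when the largest cost is $o\big(B/((1+\ln\kappa)H_n)\big)$ (Theorem 2).
- Under 1-laminar constraints of any depth on $m$ projects, we obtain the ratio $O(\log n\cdot\log(2\min\{\kappa,m\}))$. This requires projects that are small relative to their caps, and slack above the minimum constraints (Theorem 3).

These results hold for approval ballots and for knapsack ballots. We know of no earlier deterministic strategyproof mechanism with a polylogarithmic guarantee in this setting.

We then prove two lower bounds (§5).

- Among strategyproof mechanisms that use only vote counts, the ratio $(1+\ln\kappa)\ln n$ is asymptotically optimal, however small the projects are. This holds for both ballot formats (Theorem 4).
- With approval ballots and room for exactly $k$ projects, the optimal ratio over *all* deterministic strategyproof mechanisms is $\Theta(n^{1/(k+1)})$ for fixed $k$ (Theorem 5). The lower bound assumes no anonymity, efficiency, or computational restriction, and its costs lie in $[1,1+\varepsilon]$.

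Thus, for fixed $k$, an arbitrarily small perturbation of equal costs can move the optimal ratio from $1$ to a power of $n$.

### 1.3 Related Work

**On Strategic Voting.** The closest works are [7] and [8]. Goel et al. [7] also treat indivisible projects, for which their guarantees become approximate. Rey et al. [17] survey the later literature. Freeman et al. [6] give truthful mechanisms for divisible budgets, and Schmidt-Kraepelin et al. [18] for budgets divided into equal units. Known impossibility results combine strategyproofness with proportionality [14,15] or strengthen it to coalitions [2]. Our lower bounds combine individual strategyproofness with a welfare guarantee.

**On Mechanism Design Without Money.** We follow the approximation framework of Procaccia and Tennenholtz [16]. Dughmi and Ghosh [3] handle knapsack constraints in assignment problems by randomly rounding truthful fractional mechanisms. That method gives truthfulness in expectation.

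**On Online Selection and Choice Rules.** Raising an acceptance threshold as capacity fills is a standard idea in online booking [1], online knapsack [19], and online search [5,13]. The factor $H_n$, the ascending sequence of values in the proof of Theorem 4, and the geometric thresholds in Theorem 5 come from this literature. In our problem all votes are known in advance, and incentives impose the online structure.

The exchange property in Lemma 1 is a cost-weighted form of substitutability and the law of aggregate demand [9]. Filling groups of seats in a fixed order is familiar from reserve systems [4,12]. Kawase and Iwasaki [10,11] replace budgets by counting constraints to obtain strategyproof matching mechanisms. Their strategic agents are the items being selected, whereas one of our voters influences many items and benefits from many.

## 2 Model

### 2.1 Ballots and Utility Function

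There are $n\ge2$ voters, a budget $B$, and a set $P=[m]$ of indivisible projects with positive rational costs. We number the projects so that
$$c_{\max}=c_1\ge c_2\ge\dots\ge c_m=c_{\min}.$$
The words *earlier* and *later* always refer to this order. Write $\kappa=c_{\max}/c_{\min}$ and $c(Q)=\sum_{j\in Q}c_j$. We abbreviate $Q\cup\{a\}$ to $Q+a$ and $Q\setminus\{b\}$ to $Q-b$.

Voter $i$ approves a set $A_i\subseteq P$, possibly empty. Her *overlap utility* from an outcome $Q$ is $c(A_i\cap Q)$. With *approval ballots*, every subset of $P$ is a possible true set and a possible report. With *knapsack ballots*, both must cost at most $B$.

The *tally* $x_j$ is the number of ballots that contain $j$. Let $Q^{\ge s}=\{j\in Q:x_j\ge s\}$. The social welfare of $Q$ is
$$U(Q)=\sum_{j\in Q}c_jx_j=\sum_{s\ge1}c(Q^{\ge s}).\tag{1}$$

### 2.2 Preference Aggregation and Funding Constraints

As in [8], each label $l\in L$ names a set $P_l\subseteq P$. The labelling is *1-laminar*: any two of these sets are disjoint or nested. An outcome $Q$ is *valid* if
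$$B_l^{\min}\le c(Q\cap P_l)\le B_l^{\max}\qquad\text{for all }l\in L.$$
The root label covers all projects and has cap $B$. We speak of a *single budget* when $c(Q)\le B$ is the only constraint.

An *instance* consists of the number of voters, the projects, their costs, and the constraints. A *mechanism* for an instance maps each profile of ballots deterministically to a valid outcome.

**Definition 1.** A mechanism is *strategyproof* if no voter can raise her utility by misreporting, whatever the other ballots are. It has *ratio* at most $\rho$ if, on every profile, its outcome $Q$ satisfies $U(O)\le\rho\,U(Q)$ for every valid $O$. It is *tally-based* if its outcome depends on the ballots only through $x=(x_j)_{j\in P}$.

Knapsack voting, the usual greedy rules, and exact welfare maximization with a fixed tie-breaking order are all tally-based.

### 2.3 Limitations of the Model

Our utilities are those of [8] with singleton groups, where a voter allocates to each project either its full cost or nothing. We do not treat substitutes, complements, or partial valuations.

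Our logarithmic guarantees need projects that are small relative to the budget, which fails in elections that fund only a few projects. Our mechanisms may also leave money unspent. The lower bounds in §5 show to what extent these two features are forced.

## 3 Incentives for Strategic Voting Under Rising Thresholds

The mechanism runs in $R$ rounds. Its parameters are fixed before the vote. They are matroids $\mathcal M_1,\dots,\mathcal M_R$ on $P$ and, for each project $j$, thresholds
$$\tau_1(j)\le\tau_2(j)\le\dots\le\tau_R(j).$$
For $E\subseteq P$, let $G_r(E)$ be the greedy basis of $E$ in $\mathcal M_r$. It is obtained by scanning $E$ from earliest to latest and keeping each project that preserves independence. It has maximum cost among the independent subsets of $E$.

> **Algorithm 1 (Rising Thresholds).** Input: tallies $x$. Output: $Q$.
>
> 1. Set $Q\leftarrow\emptyset$.
> 2. For $r=1,\dots,R$, form the *pool* $E=\{j\notin Q: x_j\ge\tau_r(j)\}$ and set $Q\leftarrow Q\cup G_r(E)$.

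Each round has its own capacity: projects funded in previous rounds do not count against $\mathcal M_r$. We use a standard fact about greedy bases.

**Observation 1.** *For $b\notin E$, the set $G_r(E+b)$ equals $G_r(E)$, or $G_r(E)+b$, or $G_r(E)+b-b'$ for some $b'\in G_r(E)$ later than $b$.*

*Proof.* A project is kept exactly when the earlier projects in the pool do not span it. Adding $b$ therefore has no effect on earlier projects and can only remove later ones. If $b$ is not kept, its predecessors span it and nothing changes. If $b$ is kept, at most one project is removed, because the rank of $E+b$ is at least that of $E$. ∎

The next lemma shows that the effect of one vote does not multiply across rounds.

**Lemma 1.** *Suppose Algorithm 1 returns $Q$, and the tally of a project $a$ is then raised by one. Either the outcome is unchanged, or $a\notin Q$ and the new outcome is $Q+a$ or $Q+a-b$ for some $b\in Q$ later than $a$.*

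*Proof.* Compare the old and new runs. If they select the same projects in every round, we are done. Otherwise let $r$ be the first round in which their selections differ.

The two pools in round $r$ can differ only in $a$. So $a$ is not yet funded, and its old tally is below $\tau_r(a)$. Since thresholds rise, the old run never funds $a$.

Let $Q$ and $Q'$ now denote the current funded sets of the old and new runs. By Observation 1, after round $r$,
$$Q'=Q+a\qquad\text{or}\qquad Q'=Q+a-b\ \text{ for some } b\in Q \text{ later than } a.\tag{2}$$
We show that every subsequent round preserves (2). Project $a$ is in neither pool. If $Q'=Q+a$, the pools are equal, and so are the selections.

If $Q'=Q+a-b$, the new pool is the old pool, possibly with $b$ added. Observation 1 leaves three cases.

- The selections agree. Then (2) holds with the same $b$.
- The new run selects $b$ in addition. Then $Q'=Q+a$.
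- The new run selects $b$ in place of a later project $b'$. Then (2) holds with $b'$. ∎

**Theorem 1.** *For arbitrary costs, matroids, and nondecreasing thresholds, Algorithm 1 is strategyproof, both with approval ballots and with knapsack ballots.*

*Proof.* As in [7], we correct a report one entry at a time. Let $A$ be the voter's true set.

Suppose she adds a missing project $a\in A$. By Lemma 1, either nothing changes, or she gains $a$ and loses at most one project $b$, where $c_b\le c_a$. Suppose instead that she deletes a project $a\notin A$. By Lemma 1 read backwards, no project other than $a$ leaves the outcome.

Neither step lowers her utility, and a sequence of such steps turns any report into $A$. ∎

The same proof works if the voter values each approved project at any nonnegative, nondecreasing function of its cost. The organizer need not know this function.

## 4 Social Welfare Under Rising Thresholds

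We now choose the parameters so that the outcome is valid and has high welfare.

### 4.1 Case of a Single Budget

Fix $\beta>0$. The *harmonic rule* scans the projects in order. When $t-1$ projects have been funded, it funds $j$ if and only if $t\,c_j\le\beta H_{x_j}$.

**Theorem 2.** *Consider a single budget and let $\beta\le B/((1+\ln\kappa)H_n)$. The harmonic rule is valid and strategyproof. If $c_{\max}<\beta$, its ratio is at most $B/(\beta-c_{\max})$. For the largest permitted $\beta$, this bound is*
$$\frac{(1+\ln\kappa)H_n}{1-(1+\ln\kappa)H_n\,c_{\max}/B}.$$

*Proof.* **Strategyproofness.** Run Algorithm 1 with $m$ rounds, each using the uniform matroid of rank one. Let $\tau_t(j)$ be the least $s$ with $t\,c_j\le\beta H_s$. These thresholds rise with $t$. A project passed over in one round is ineligible in all subsequent rounds, so the algorithm coincides with the harmonic rule. Theorem 1 applies.

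**Validity.** Put $\Phi=\beta H_n$. The $t$-th funded project costs at most $\min\{c_{\max},\Phi/t\}$, and at most $\Phi/c_{\min}$ projects are funded. Hence
$$c(Q)\le\int_0^{\Phi/c_{\min}}\min\{c_{\max},\Phi/t\}\,dt=\Phi(1+\ln\kappa)\le B.$$

**Welfare.** If every project with a positive tally is funded, $Q$ is optimal. Otherwise let $j$ be an unfunded project of largest tally, and call this tally $s\ge1$. Let $t$ be the number of projects funded before $j$ was scanned. Then $t\,c_j>\beta H_s-c_{\max}$, and each of these $t$ projects costs at least $c_j$.

Fix $\sigma\in[s]$. If the $p$-th of these projects has tally below $\sigma$, then $p\,c_j\le\beta H_{\sigma-1}$. So at most $\beta H_{\sigma-1}/c_j$ of them have tally below $\sigma$. Therefore
$$c(Q^{\ge\sigma})\ge t\,c_j-\beta H_{\sigma-1}\ge\beta(H_s-H_{\sigma-1})-c_{\max}.$$
Since $\sum_{\sigma=1}^s(H_s-H_{\sigma-1})=s$, we obtain
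$$\sum_{\sigma=1}^sc(Q^{\ge\sigma})\ge s(\beta-c_{\max}).$$
For any valid $O$, the corresponding sum is at most $sB$. For $\sigma>s$, the choice of $j$ gives $O^{\ge\sigma}\subseteq Q^{\ge\sigma}$. The bound follows from (1). ∎

### 4.2 Case With 1-Laminar Funding Constraints

We meet the minimum constraints with a default set of projects.

**Assumption 1.** There are a number $\gamma\in(0,1]$ and a set $D\subseteq P$, given before the vote, such that $B_l^{\min}\le c(D\cap P_l)\le(1-\gamma)B_l^{\max}$ for all $l\in L$.

If there are only maximum constraints, this holds with $D=\emptyset$ and $\gamma=1$.

**Theorem 3.** *Consider 1-laminar funding constraints that satisfy Assumption 1. Let $K=1+\lceil\log_2\min\{\kappa,m\}\rceil$ and let $R\ge1$ be an integer. Suppose that*
$$c_j\le\frac{\gamma B_l^{\max}}{4RK}\qquad\text{for all } l\in L \text{ and } j\in P_l\setminus D.$$
*Then there is a tally-based strategyproof mechanism with ratio at most $\lceil8RK/\gamma\rceil\cdot\lceil n^{1/R}\rceil$. For $R=\lceil\log_2n\rceil$, it runs in polynomial time and its ratio is $O(K\log n/\gamma)$.*

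*Proof.* **The mechanism.** Put $b_l=\gamma B_l^{\max}$. For each integer $q$, define the cost class
$$C_q=\{j\in P\setminus D:2^{q-1}<c_j\le2^q\}.$$
Call $q$ *heavy at $l$* if $P_l\cap C_q\ne\emptyset$ and $2^q>b_l/(2m)$. By the assumption on costs, a heavy class satisfies
$$\frac{b_l}{2m}<2^q<\frac{b_l}{2RK}.$$
So at most $\lceil\log_2m\rceil$ classes are heavy at $l$. There are also at most $1+\lceil\log_2\kappa\rceil$ nonempty classes. Thus at most $K$ classes are heavy at $l$.

For each class $q$ that is heavy at $l$, set the quota
$$a_{l,q}=\Big\lfloor\frac{b_l}{2RK\,2^q}\Big\rfloor\ge1.$$
The sets $P_l\cap C_q$ form a laminar family. The conditions $|I\cap P_l\cap C_q|\le a_{l,q}$ therefore define a matroid on $P\setminus D$.

Put $\theta=\lceil n^{1/R}\rceil$. Run Algorithm 1 on $P\setminus D$, using this matroid in every round and the common threshold $T_r=\theta^{r-1}$ in round $r$. If the result is $Q$, fund $D\cup Q$. Since $D$ is fixed, Theorem 1 gives strategyproofness.

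**Validity.** The set $D$ meets the minimum constraints. Fix a label $l$. Its projects in classes that are not heavy cost at most $m\cdot b_l/(2m)=b_l/2$ in total. Each heavy class contributes at most $b_l/(2RK)$ per round, so the heavy classes contribute at most $b_l/2$ in total. Hence $c(Q\cap P_l)\le b_l$, and $D\cup Q$ respects the cap.

**Welfare.** Let $O$ be valid, and put $O'=O\setminus D$ and $N=\lceil8RK/\gamma\rceil$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, every class $q$ that is heavy at $l$ satisfies
$$|O'\cap P_l\cap C_q|\le\frac{B_l^{\max}}{2^{q-1}}\le N a_{l,q}.$$
List $O'$ so that its members in each set $P_l\cap C_q$ are consecutive, which laminarity allows. Deal this list cyclically into $N$ parts. Each part respects every quota, so $O'$ is a union of $N$ independent sets.

Fix a round $r$ and an independent set $I$ whose projects all have tally at least $T_r$. Each project of $I$ is either already funded or in the pool. The greedy basis costs at least as much as the part of $I$ in the pool. Thus $c(Q^{\ge T_r})\ge c(I)$, and so
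$$c(Q^{\ge T_r})\ge\frac1N\,c\big((O')^{\ge T_r}\big).\tag{3}$$

Let $\widehat U$ denote welfare after each positive tally is rounded down to the nearest threshold. Since $n\le\theta^R$, we have $U/\theta\le\widehat U\le U$. With $T_0=0$,
$$\widehat U(Y)=\sum_{r=1}^R(T_r-T_{r-1})\,c(Y^{\ge T_r})\qquad\text{for every } Y\subseteq P.$$
By (3), $U(Q)\ge U(O')/(N\theta)$. Adding $U(D)\ge U(O\cap D)$ completes the proof. ∎

## 5 Limits of Deterministic Strategyproof Mechanisms

All instances in this section have a single budget.

### 5.1 Case of Tally-Based Mechanisms

Both logarithms in Theorem 2 are necessary for tally-based mechanisms, and they multiply.

**Theorem 4.** *For every $\kappa>1$ and $\varepsilon\in(0,1)$, there are constants $B_0$ and $C$ with the following property. For all $n\ge2$, all $B\ge B_0$, and each ballot format, there is an instance with budget $B$ and costs in $[1,\kappa]$ on which every tally-based strategyproof mechanism has ratio at least*

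- *$(1-\varepsilon)(1+\ln\kappa)H_{n-1}$ with approval ballots;*
- *$(1-\varepsilon)(1+\ln\kappa)(\ln n-C)$ with knapsack ballots.*

The proof rests on a partial converse to Lemma 1. For a tally-based mechanism, let $F(x)$ be the set of projects that are funded at $x$ and have a positive tally. Let $e_a$ be the unit vector of project $a$.

**Lemma 2.** *Consider a tally-based strategyproof mechanism. Suppose that all ballots of cost at most $3c_{\max}$ are allowed, and that $n-1$ voters can produce every tally vector that is coordinatewise at most $x$. Then, for every project $a$, either $F(x+e_a)=F(x)$, or $a\notin F(x)$ and*
$$F(x+e_a)=(F(x)\setminus Y)+a\qquad\text{for some } Y\subseteq F(x) \text{ with } c(Y)\le c_a.$$

*Proof.* Let $Q$ and $Q'$ be the outcomes at $x$ and $x+e_a$. Take a set $A$ of projects with positive tallies such that $a\notin A$ and $c(A)\le2c_{\max}$. Let $n-1$ voters produce $x-\mathbf 1_A$. The last voter then produces $x$ by reporting $A$, and $x+e_a$ by reporting $A+a$. Either could be her true set, so
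$$c(A\cap Q)\ge c(A\cap Q')\qquad\text{and}\qquad c((A+a)\cap Q')\ge c((A+a)\cap Q).$$

The first inequality, applied to singletons, shows that no project other than $a$ enters $F$. The second, applied to $A=\emptyset$, shows that $a$ does not leave.

Let $Y=F(x)\setminus Q'$. For $A\subseteq Y$ of cost at most $2c_{\max}$, the second inequality reads
$$c(A)\le c_a\big(\mathbb I(a\in Q')-\mathbb I(a\in Q)\big).$$
If $Y\neq\emptyset$, a singleton $A$ shows that $a\in Q'\setminus Q$. If $c(Y)>c_a$, then a minimal subset of $Y$ with cost above $c_a$ costs at most $2c_{\max}$ and violates the inequality. ∎

So raising a tally never lowers $c(F)$ and never affects whether a more expensive project is in $F$. The mechanism must decide on expensive projects without regard to the votes for cheaper ones, as an online algorithm would. This gives the factor $\ln n$.

For the other factor, we introduce projects of slowly increasing cost. When one replaces a slightly cheaper project, the difference is too small to displace anything else. Total spending must then grow by that difference. The full proof is in Appendix A.1.

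### 5.2 Case of Arbitrary Mechanisms

Lemma 2 need not hold for a mechanism that sees individual ballots. Such a mechanism may let a voter's support for cheap projects remove expensive projects that she does not approve. We need a different argument.

**Definition 2.** A *$k$-slot instance* has a single budget $B$ and all costs in $(B/(k+1),\,B/k]$. Its valid outcomes are exactly the sets of at most $k$ projects.

**Theorem 5.** *Let $k\ge1$ and $n\ge2$, and consider approval ballots.*

*(a) For every $\varepsilon>0$, there is a $k$-slot instance with $k(n+1)^{k+1}$ projects and costs in $[1,1+\varepsilon]$ on which every deterministic strategyproof mechanism has ratio at least $\frac15n^{1/(k+1)}$.*

*(b) Every $k$-slot instance has a deterministic strategyproof mechanism with ratio at most $2(k+1)\lceil n^{1/(k+1)}\rceil$.*

Part (a) uses ballots that cost more than $B$. The model of [8] allows these when $B$ is a funding cap below a sufficiently large overall budget, because funding constraints there do not restrict votes. We prove part (b) in Appendix A.2 and turn to part (a).

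Decrease $\varepsilon$ if necessary so that it is rational and below $1/k$. Set
$$m=k(n+1)^{k+1},\qquad B=k(1+\varepsilon),\qquad c_j=1+\varepsilon-\varepsilon(k+1)^{j-m}.$$
This is a $k$-slot instance. For $1\le r\le k$ and every set $J$ of $r$ projects, the following hold.

- **(C1)** Every set of fewer than $r$ projects costs less than $J$.
- **(C2)** Every set of at most $r$ projects that contains a project later than all of $J$ costs less than $J$.

Property (C1) holds because $(r-1)(1+\varepsilon)<r$. Property (C2) holds because the amount by which one project falls short of $1+\varepsilon$ exceeds the combined shortfall of any $k$ earlier projects.

Fix a strategyproof mechanism with finite ratio $\rho\geq 1$. We begin with a folklore fact about voters who have the same preferences.

**Lemma 3.** *Fix the ballots of the voters outside a set $S$, and suppose some joint report of $S$ yields the outcome $Q'$. If all members of $S$ report $A$, the outcome $Q$ satisfies $c(A\cap Q)\ge c(A\cap Q')$.*

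*Proof.* Switch the members of $S$ to $A$ one at a time. Each switch is a move to the truth by a voter whose true set could be $A$. So it cannot lower the funded cost of $A$. ∎

**Definition 3.** A set $S$ of voters *secures $r$ projects in $X$* against given ballots of the other voters if some joint report of $S$ gets at least $r$ projects of $X$ funded. The set $S$ is *$(r,t,M)$-forcing* if it secures $r$ projects in every $X\subseteq P$ of size $M$, against all ballots of the other voters that give each project at most $t$ votes.

The main step shows that a somewhat larger set of voters can force one more project. If it could not, its new members could add votes for common cheap projects, one member at a time, without weakening the old members. Those cheap projects would become very popular and still go unfunded.

**Lemma 4.** *Let $S$ be $(r,t,M)$-forcing, where $0\le r\le k$ and $t\ge1$. Let $W$ be a set of $w$ voters, disjoint from $S$, with $w>(1+\varepsilon)\rho\,(|S|+t)$. Then $S\cup W$ is $(r+1,\ t-1,\ (w+1)M+k)$-forcing.*

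*Proof.* Fix a set $X$ of $(w+1)M+k$ projects. Fix ballots outside $S\cup W$ that give each project at most $t-1$ votes. Suppose, for a contradiction, that
$$\text{every joint report of } S\cup W \text{ gets at most } r \text{ projects of } X \text{ funded.}\tag{4}$$

Split $X$, from earliest to latest, into blocks $X_0,X_1,\dots,X_w$ of size $M$, followed by a block $Z$ of size $k$. Number the voters of $W$ from $1$ to $w$. For $0\le q\le w$, let $V_q$ consist of the fixed outside ballots together with the following reports of $W$:
$$\text{voter } i \text{ reports } X_i \text{ if } i\le q,\qquad\text{and } X_i\cup Z \text{ if } i>q.$$

**Claim.** *Against $V_q$, the set $S$ secures $r$ projects in each of $X_0,\dots,X_q$.* The report of $S$ may depend on the block.

*Proof of Claim.* The claim is trivial for $r=0$, so let $r\ge1$. We use downward induction on $q$. The ballots $V_w$ give each project at most $t$ votes, so the case $q=w$ holds because $S$ is forcing.

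Assume the claim for some $q\ge1$. The profiles $V_q$ and $V_{q-1}$ differ only in that voter $q$ adds $Z$ to her ballot.

*Step 1: $S$ still secures $r$ projects in $X_q$.* Fix a report of $S$ that gets an $r$-element set $J_q\subseteq X_q$ funded against $V_q$. Suppose voter $q$'s true set is $X_q\cup Z$. Misreporting $X_q$ gives her utility at least $c(J_q)$. So against $V_{q-1}$, the funded part of $X_q\cup Z$ costs at least $c(J_q)$.

This part has at most $r$ projects by (4). It avoids $Z$ by (C2), and it has exactly $r$ projects by (C1). Call it $J'\subseteq X_q$.

*Step 2: $S$ can shut voter $q$ out.* Fix $p<q$. Let $J\subseteq X_p$ be an $r$-element set that $S$ can get funded against $V_q$. Let every member of $S$ report $A=J\cup J'$.

Against $V_q$, Lemma 3 shows that the funded part of $A$ costs at least $c(J)$. By (4) and (C2), this part avoids $J'$, so it equals $J$. By (4), nothing else in $X$ is funded.

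Now suppose voter $q$'s true set is $X_q$. She is truthful in $V_q$ and has utility zero, so no misreport can give her positive utility. Hence nothing in $X_q$ is funded when all of $S$ reports $A$ against $V_{q-1}$.

*Step 3: $S$ still secures $r$ projects in $X_p$.* Keep the report $A$ for all of $S$, against $V_{q-1}$. By Step 1 and Lemma 3, the funded part of $A$ costs at least $c(J')$. By (C1), it has at least $r$ projects. By Step 2, it avoids $J'$. It therefore equals $J$. Since $p<q$ was arbitrary, this proves the claim.

We return to the lemma. Against $V_0$, let $S$ make a report that gets $r$ projects of $X_0$ funded. By (4), no project of $Z$ is funded. Every project outside $Z$ has at most $|S|+1+(t-1)$ votes. The welfare of the outcome is thus at most $k(1+\varepsilon)(|S|+t)$.

All voters of $W$ approve $Z$, so the valid outcome $Z$ has welfare at least $kw$. By the choice of $w$, this contradicts the ratio $\rho$. ∎

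*Proof of Theorem 5(a).* Put $\lambda=(1+\varepsilon)\rho$, and suppose that $n\ge(k+1)(1+\lambda)^{k+1}$. We construct sets $S_r$ that are $(r,\,k+1-r,\,M_r)$-forcing, starting from $S_0=\emptyset$ and $M_0=0$.

Let $a_r=|S_r|+k+1-r$. For $r=0,\dots,k$, apply Lemma 4 with $\lfloor\lambda a_r\rfloor+1$ new voters. Then $a_0=k+1$ and
$$a_{r+1}=a_r+\lfloor\lambda a_r\rfloor\le(1+\lambda)a_r.$$
The construction uses $a_{k+1}\le n$ voters in total, so enough voters are available. Also $M_{r+1}\le(n+1)M_r+k$, which gives $M_{k+1}\le m$.

So $S_{k+1}$ can get $k+1$ projects funded when all other ballots are empty. This is impossible. Hence $n<(k+1)(1+\lambda)^{k+1}$. Since $1+\lambda\le3\rho$ and $(k+1)^{1/(k+1)}<3/2$, we conclude that $n^{1/(k+1)}<5\rho$. ∎

**Implications of the results.** For approval ballots and every $k$, we now know the optimal worst-case ratio on $k$-slot instances to within a factor $O(\log n)$. For $k<4H_n$, this follows from Theorem 5. For $k\ge4H_n$, Theorem 2 gives a ratio of at most $4H_n$, since $\kappa<2$. In particular, a polylogarithmic ratio is attainable on these instances if and only if $k=\Omega(\log n/\log\log n)$.

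Lemma 2 also explains why our mechanisms hold money back. Take approval ballots, $k$ projects of cost $1+\varepsilon$ with one vote each, $k$ projects of cost $1$, and $B=k(1+\varepsilon)$. Suppose a tally-based strategyproof mechanism funds all approved projects whenever they fit. It then spends the whole budget on the expensive projects when the cheap ones have no votes. It must still do so when the cheap ones have $n-1$ votes each. Its ratio is at least $(n-1)/(1+\varepsilon)$, however large $k$ is.

## 6 Conclusions

Unequal costs are compatible with exact strategyproofness, determinism, and 1-laminar funding constraints. The welfare loss is polylogarithmic when projects are small and the minimum constraints leave slack. For a single budget and small projects, the harmonic rule is asymptotically optimal among tally-based strategyproof mechanisms. With approval ballots and room for only a fixed number of projects, a polynomial loss is unavoidable in the worst case for all deterministic strategyproof mechanisms.

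Three questions remain open. First, our results do not exclude a constant ratio for very small projects from a mechanism that inspects individual ballots. Second, Theorem 5(a) does not cover ballots that must respect the binding cap. For $k=1$ it is false for such ballots, since each voter then names at most one project and welfare maximization with a fixed tie-breaking order is strategyproof. Third, we have not addressed the part of the question in [8] that concerns project interactions.

## A Appendix

### A.1 Proof of Theorem 4

Fix a small $\delta\in(0,1)$, to be chosen in terms of $\varepsilon$, and let $B\ge B_0=3\kappa/\delta$. Take integers $0=s_0<s_1<\dots<s_\ell$, which we specify at the end, and put
$$h=\sum_{q=1}^{\ell}\frac{s_q-s_{q-1}}{s_q}.$$

**The instance.** Split $[1,\kappa]$ into $w$ *windows* of equal width $\omega<1$, with right endpoints $v_1,\dots,v_w$. Choose $w$ large enough that
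$$\sum_{i=1}^w\frac{\omega}{v_i}\ge(1-\delta)\ln\kappa.$$
Split each window into $g=\lceil\kappa/\delta\rceil$ *cells* of width $\eta=\omega/g$. Then $w\eta\le\delta$, and the number $wg$ of cells depends only on $\kappa$ and $\delta$.

In each cell, choose $\ell$ distinct rational costs within distance $\delta\eta$ of its left endpoint. If the $q$-th largest of these is $z$, create *block $q$* of the cell, consisting of $\lfloor B/z\rfloor$ projects of cost $z$. Each block costs between $B-\kappa$ and $B$. Costs in different cells differ by at least $(1-\delta)\eta$.

Let $x^*$ give tally $s_q$ to every project in block $q$ of every cell. We will choose the $s_q$ so that $n-1$ voters can produce every tally vector $x\le x^*$. Lemma 2 then applies throughout.

Fix a tally-based strategyproof mechanism with finite ratio $\rho$, and put $\mu=(B-\kappa)/\rho$. Raise the tallies from $0$ to $x^*$ one vote at a time, completing the cells from the cheapest to the most expensive. By Lemma 2, $c(F)$ never decreases during this process.

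**Spending in one cell.** Consider the moment at which a cell is completed. Let $y_q$ be the cost of the part of $F$ in its block $q$.

Fix $q$. Consider the tally vector that agrees with $x^*$ on blocks $1,\dots,q$ of this cell and is zero elsewhere. The current vector arises from it by raising only projects that are strictly cheaper than those blocks. By Lemma 2, the two vectors lead to the same funded projects in those blocks. At the smaller vector, funding block $q$ alone gives welfare at least $s_q(B-\kappa)$. Hence
$$Y_q:=\sum_{p\le q}s_py_p\ge\mu s_q.$$
Summation by parts gives
$$\sum_{q=1}^\ell y_q=\frac{Y_\ell}{s_\ell}+\sum_{q<\ell}Y_q\Big(\frac1{s_q}-\frac1{s_{q+1}}\Big)\ge\mu h.\tag{5}$$
In particular, $c(F)\ge\mu h$ once the first cell is complete.

**Growth in one window.** By (5), each cell of window $i$ has at least $\mu h/v_i$ projects in $F$ when it is completed. Over the window, this accounts for at least $g\mu h/v_i$ distinct projects. Every project costs at least $1$, so at most $B$ of them are in $F$ when the window is completed. Thus at least $g\mu h/v_i-B$ of them are removed by a vote for a project in a more expensive cell of the same window.

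Suppose such a vote for $a$ removes $b$. Then
$$(1-\delta)\eta\le c_a-c_b<1.$$
By Lemma 2, the projects removed in this step cost at most $c_a$ in total. Every project costs at least $1$, so $b$ is the only one removed. These steps are therefore distinct, and each raises $c(F)$ by at least $(1-\delta)\eta$. All of them occur after the first cell is complete.

**Summing up.** The final outcome is valid, so
$$B\ \ge\ \mu h+(1-\delta)\eta\sum_{i=1}^w\Big(\frac{g\mu h}{v_i}-B\Big)\ \ge\ \mu h\big(1+(1-\delta)^2\ln\kappa\big)-\delta B.$$
Since $\mu\ge(1-\delta)B/\rho$, this gives
$$\rho\ge\frac{(1-\delta)^3}{1+\delta}\,(1+\ln\kappa)\,h.\tag{6}$$

**Approval ballots.** Take $\ell=n-1$ and $s_q=q$. Then $n-1$ voters can produce every $x\le x^*$, and $h=H_{n-1}$.

**Knapsack ballots.** Take $s_1=1$ and $s_{q+1}=\lceil(1+\delta)s_q\rceil$. Assign $s_q$ separate voters to block $q$ of each cell. Every subset of a block is a knapsack ballot, so these voters can produce every $x\le x^*$. Their number is
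$$wg\sum_{q\le\ell} s_q\le wg\,s_\ell\,\frac{1+\delta}{\delta}.$$
Choose the largest $\ell$ for which the right-hand side is at most $n-1$. Such an $\ell\ge1$ exists unless $n$ is bounded in terms of $\kappa$ and $\delta$, in which case a large $C$ makes the claim trivial. Since $s_{\ell+1}\le2s_\ell$, we have $s_\ell=\Omega(n)$, with a constant depending only on $\kappa$ and $\delta$.

Whenever $s_{q-1}\ge1/\delta$, the ratio $z=s_q/s_{q-1}$ is at most $1+2\delta$. The corresponding term of $h$ is then
$$\frac{z-1}{z}\ge\frac{\ln z}{1+2\delta}.$$
The logarithms telescope, so $h\ge(\ln n-C)/(1+2\delta)$ for a constant $C$ depending only on $\kappa$ and $\delta$.

For both ballot formats, the theorem follows from (6) once $\delta$ is small enough. ∎

### A.2 Proof of Theorem 5(b)

**The mechanism.** Put $\theta=\lceil n^{1/(k+1)}\rceil\ge2$. Let $d_j$ be the number of voters who do not approve $j$ but approve some later project. Say that $j$ *opens* if
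$$x_j\ge\theta,\qquad\text{or}\qquad x_j\ge1\ \text{ and }\ d_j<\theta.$$
Scan the projects in order and fund the first one that opens. Then, for $t=2,\dots,k$, fund the next project whose tally is at least $\theta^t$. Stop if the scan runs out of projects.

Let the *basic rule* be Algorithm 1 with $k$ rounds, uniform matroids of rank one, and thresholds $\theta,\theta^2,\dots,\theta^k$. Call a profile *exceptional* if the first project $j$ that opens has $x_j<\theta$. On all other profiles, the mechanism agrees with the basic rule.

On an exceptional profile, projects earlier than $j$ have tally below $\theta$, and later projects have tally at most $x_j+d_j$. So every tally is at most $2\theta-2$.

**Strategyproofness.** Fix a voter with true set $A$, and fix the other ballots. If none of her reports makes the profile exceptional, she faces the basic rule, and Theorem 1 applies.

Otherwise, under every report of hers, all tallies are at most $2\theta-1<\theta^2$. So only the first project that opens is ever funded. Suppose that a misreport gets a project $j\in A$ funded, since otherwise it gives her nothing. Under her truthful report, $x_j$ is no smaller and $d_j$ is no larger, so $j$ still opens. The truthful winner $j'$ is therefore $j$ or an earlier project.

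Suppose that $j'\notin A$. Then her truthful report contributes to $d_{j'}$ and not to $x_{j'}$. Hence $j'$ opens under every report of hers, which contradicts the fact that the misreport gets $j$ funded. So $j'\in A$, and her truthful utility is $c_{j'}\ge c_j$.

**Welfare.** Let $s$ be the largest tally. We may assume $s\ge1$. The latest project $j$ with a positive tally has $d_j=0$ and opens, so some project with a positive tally is funded. We show that some funded project has tally at least $s/(2\theta)$.

On an exceptional profile, this holds because $s\le2\theta-2$. On any other profile, the basic rule funds $t\ge1$ projects, and the last of them has tally at least $\theta^t$. If a project with tally $s$ is funded, we are done. If not, then either $t=k$ and $s\le n\le\theta^{k+1}$, or round $t+1$ had an empty pool and $s<\theta^{t+1}$. In both cases, $\theta^t\ge s/\theta$.

Every project costs more than $B/(k+1)$, so the welfare is at least $Bs/(2(k+1)\theta)$. No valid outcome has welfare above $Bs$. The ratio is therefore at most $2(k+1)\theta$. ∎
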